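# Tight Worst-Case Bounds on the Size of Exact LP Formulations in Zero-Sum Stochastic Bayesian Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known linear programs (LPs) for two-player zero-sum stochastic Bayesian games grow exponentially with the horizon $N$. This paper proves, with no complexity assumption, that this growth is necessary in the worst case. For any discount factor and any action sets $\mathcal A,\mathcal B$ with at least two elements each, we construct one game whose value, as a function of the prior, needs exact LP formulations of size $\Theta((|\mathcal A||\mathcal B|)^N)$. The bound also holds for the total size of an adaptive sequence of LPs. Exponential growth already occurs in repeated games with two fixed types and one informed player. There, the exact sufficient statistic of the dual game can need exponentially many bits. Finally, for a repeated game with six types, every single LP that takes the prior linearly and has error at most $\epsilon$ needs $\Omega((\epsilon+3^{-N})^{-1/4})$ inequalities.

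## 1 Introduction

Security and communication problems often involve two opponents who interact for a long time, each with a private state. Zero-sum stochastic Bayesian games model this situation. They extend the repeated games of Aumann and Maschler [1], and their recursive structure is well understood [8, 21].

Exact computation relies on the sequence form [22]. LP formulations were developed by Li and Shamma [17] for one informed player, by Li, Langbort and Shamma [16] for two informed players, and by Orpa and Li [18] for changing states. Orpa and Li also compute a sufficient statistic of fixed dimension. Their LPs nevertheless grow exponentially with the horizon, so they solve long games approximately, window by window.

This leaves open whether the growth comes from the sequence form or from the game. The dimension of the statistic does not depend on the horizon, and a small LP can describe a polygon with exponentially many sides [4]. One might therefore hope for a compact formulation of each fixed game.

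The lower bounds known to us do not settle this question. In hardness results such as [19], the number of states grows, and [25] treats one particular algorithm. Lower bounds for extended formulations concern growing dimension [5, 9, 10, 14], or polytopes of fixed dimension that are generic, random or obtained by counting [11, 15]. Here a finite table of numbers must generate hard instances for every horizon.

This paper gives three results. Each game is chosen after the discount factor and before the horizon.

1. One LP on the tree of public histories is optimal up to a constant factor in the worst case, whenever both players have at least two actions (Theorem 1). The lower bound covers adaptive sequences of LPs. It also covers estimating, within $1/4$, the first move of an exactly optimal strategy.
2. With two fixed types and one informed player, exact LPs can need $(|\mathcal A|/5)^N$ inequalities, against the upper bound $O(|\mathcal A|^N)$ of [17]. The exact sufficient statistic can be exponentially longer than the action history (Theorem 2).
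3. With six fixed types, a single approximate LP that takes the prior linearly can need a size that is a power of $1/\epsilon$ once $N\ge\log_3(1/\epsilon)$ (Theorem 3).

The first two results come from value functions with doubly exponentially many linear pieces. We use the tent map description of a parabola [2, 24], which is related to the folding in [4]. Recursive composition through intermediate points appears in [6, 20], and the counting bounds are those of [3, 12]. Our contribution is to make a fixed game carry out the composition, first with no wasted history and then with two fixed types.

Sections 2 and 3 give the model and the known recursions. Section 4 defines the computational problem. Section 5 proves the exact bounds, and Section 6 treats approximation. Section 7 evaluates the bounds in small cases, and Section 8 concludes. Two lemmas are proved in the Appendix.

## 2 Game model

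We use the model of [18]. Players 1 and 2 have finite state sets $\mathcal K,\mathcal L$ and finite action sets $\mathcal A,\mathcal B$. The initial states are drawn independently from priors $p\in\Delta(\mathcal K)$ and $q\in\Delta(\mathcal L)$.

At each stage the players simultaneously choose actions $a$ and $b$. The states then move independently according to $P_{a,b}(k,k')$ and $Q_{a,b}(l,l')$. Each player observes and recalls its own states and both players' actions. Player 1 maximizes, and player 2 minimizes,
$$E\Big(\sum_{t=1}^N\lambda^{t-1}G_{k_t,l_t}(a_t,b_t)\Big),\qquad \lambda\in(0,1].$$
The value is $v_N(p,q)$. A strategy that guarantees it is a security strategy.

By a *game* we mean all these data except the priors and the horizon. Constants in asymptotic notation may depend on the game. We allow negative payoffs, since adding a constant to $G$ affects none of the results.

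A game is *one-sided* if $|\mathcal L|=1$. We then write $v_N(p)$ and $G(a,b)=(G_k(a,b))_k$. A one-sided game is *repeated* if every $P_{a,b}$ is the identity, and its states are then called types. All our lower bounds use one-sided games, so they apply to the general model.

## 3 Preliminary results

### 3.1 Primal games

The LP of [18] is indexed by private histories. Summing out past private states gives the following routine reduction.

**Proposition 1.** *Let $m=|\mathcal A||\mathcal B|\ge2$. The value and a security strategy of player 1 are given by an LP with $O(m^N)$ variables and constraints.*

*Proof.* Let $h$ range over histories of action pairs of length less than $N$, and put $U_h=0$ when $|h|=N$. Maximize $q^TU_\emptyset$ subject to $x\ge0$ and
$$\sum_a x_\emptyset(k,a)=p(k),\qquad \sum_{a'}x_{hab}(k',a')=\sum_kx_h(k,a)P_{a,b}(k,k'),$$
$$U_h(l)\le\lambda^{|h|}\sum_{k,a}x_h(k,a)G_{k,l}(a,b)+\sum_{a,l'}Q_{a,b}(l,l')U_{hab}(l')\quad\text{for all }h,l,b.$$
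Any realization plan of player 1, summed over past states, satisfies the equations. Conversely, each solution $x$ arises from playing $a$ at $(h,k)$ with probability proportional to $x_h(k,a)$. The payoff depends on player 1's strategy only through $x$. By backward induction, the largest feasible $U$ gives the payoff against a best reply. ∎

In a one-sided game, $v_N$ is the minimum of finitely many linear functions on $\Delta(\mathcal K)$. The least possible number of them is the number of *pieces*. Extend $v_N$ homogeneously to $\mathbb R_+^{\mathcal K}$. The standard recursion [18, 21] is
$$v_{n+1}(p)=\max_{p_a\ge0,\ \sum_ap_a=p}\ \min_b\ \sum_a\big[p_a^TG(a,b)+\lambda v_n(P_{a,b}^Tp_a)\big].\tag{1}$$
Here $p_a(k)$ is the mass of state $k$ that plays $a$. The first stage of every security strategy attains the maximum.

### 3.2 Dual games

The dual game has value $w_n(\mu)=\max_{p\in\Delta(\mathcal K)}[p^T\mu+v_n(p)]$, and
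$$v_n(p)=\min_\mu\,[w_n(\mu)-p^T\mu].\tag{2}$$
A minimizer $\mu$ is the initial vector payoff, which serves as player 2's sufficient statistic in [18]. In a repeated game, $w_0(\mu)=\max_k\mu_k$ and [8, 21]
$$w_{n+1}(\mu)=\min_{y\in\Delta(\mathcal B)}\max_a\ \lambda\,w_n\big((\mu+G(a,y))/\lambda\big).\tag{3}$$

## 4 Problem statement

Fix a one-sided game. We ask how large a method must be if it solves the $N$-stage game for every prior. The method may be designed separately for each $N$ and may use arbitrary real constants.

**Definition 1.** Let $S$ be an affine image of a polyhedron with $r$ inequalities and any number of variables and equations. It is an *LP formulation with error $\epsilon$* if one of the functions
$$\tilde v(p)=\max\{s:(p,s)\in S\},\qquad \tilde v(p)=\min\{p^Tz:z\in S\}\tag{4}$$
is within $\epsilon$ of $v_N$ on $\Delta(\mathcal K)$. It is *exact* if $\epsilon=0$.

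The two players' LPs in [18] have these two forms. By (2), an LP $w_N(\mu)=\min\{s:(\mu,s)\in S\}$ for the dual game gives the second form through $z=s\mathbf 1-\mu$.

A method may also solve many LPs and build each from earlier solutions. The next definition allows this.

**Definition 2.** A *procedure* is a finite tree with input $p$ and two kinds of internal nodes.

- A test node branches on the sign of an available number and costs 1.
- A system node introduces $n$ new variables and $r$ equations or inequalities of degree at most two in all variables so far. It costs $n+r$. The system must be solvable whenever it is reached, and an arbitrary solution is returned.

A leaf outputs some of the available numbers. The output must be correct whichever solutions are returned. The *cost* of the procedure is the largest total cost of a path.

Arithmetic operations have constant cost. A solvable LP with $n$ variables and $r$ constraints costs $O(n+r)$, even if its coefficients were computed earlier, because its primal-dual optimality conditions are quadratic. Likewise, a semidefinite program of order $r$ with $n$ variables costs $O(n+r^2)$ if its primal and dual optima are attained and equal. No charge is made for the time needed to solve a program.

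Two standard counting arguments apply to these models.

**Lemma 1.** *If $v_N$ has an exact LP formulation with $r$ inequalities, it has at most $2^r$ pieces.*

*Proof.* In the first form of (4), add the equation $\mathbf 1^Tp=1$. In both forms the polyhedron has at most $2^r$ nonempty faces, and so does its image $S$. A piece $p\mapsto p^Tz$ gives the face $\{s=p^Tz\}$ of $S$ in the first form and the vertex $z$ in the second. Different pieces give different faces. ∎

**Lemma 2.** *Let $p(t)$ be a prior whose entries are polynomials of degree at most two on a closed interval. Fix a procedure and one equation or inequality of degree at most two in $t$ and the output. Let $E$ be the set of $t$ for which some run on $p(t)$ satisfies this condition. If $E$ has at least $2^H$ connected components, the cost is at least $H/4-|\mathcal K|-2$.*

*Proof.* A subset of $\mathbb R^n$ defined by equations and $r$ strict or weak inequalities, all of degree at most two, has at most $2\cdot3^{n+r-1}$ components [3].

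A procedure of cost $T$ has at most $3^T$ leaves. The runs that reach a given leaf and satisfy the condition form such a set, with $n+r\le T+|\mathcal K|+4$. The set $E$ is the union of the projections of these sets. Hence $2^H\le4^{2T+|\mathcal K|+4}$. ∎

## 5 Lower bounds for exact solutions

### 5.1 A chain of linear inequalities

Define a relation $R$ on $[0,1]^2$ by
$$((t,s),(t',s'))\in R\iff t'\ge 2t-1,\quad t'\ge1-2t,\quad s'\le4s-4t+1.\tag{5}$$
Write $R^H$ for its $H$-fold composition. Put $\Lambda(t)=|2t-1|$ and $D_H=\{j2^{-H}:0\le j<2^H\}$, and let
$$\phi_H(t)=\max_{d\in D_H}(2dt-d^2)=t^2-\operatorname{dist}(t,D_H)^2.$$

**Lemma 3.** *Let $H\ge1$.*

*(a) For $(t,s)\in[0,1]^2$, we have $((t,s),(1,0))\in R^H$ if and only if $s\ge\phi_H(t)$.*

*(b) If $(t_i,s_i)_{i=0}^H$ is an $R$-chain with $s_0=t_0^2$, then $|t_j-\Lambda^j(t_0)|\le j2^{j-H}$.*

*Proof.* (a) For $H=1$, both conditions say $s\ge\max(0,t-1/4)$. On $[0,1]$ the function $\phi_H$ is nondecreasing with values in $[0,1]$. By induction, a chain of length $H+1$ therefore exists exactly when $4s-4t+1\ge\phi_H(|2t-1|)$. This is the inequality
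$$s\ge t^2-\operatorname{dist}\big(t,(1\pm D_H)/2\big)^2.$$
The set $(1\pm D_H)/2$ is $D_{H+1}\setminus\{0\}$, and the constraint $s\ge0$ supplies the point $0$.

(b) Put $\delta_i=t_i-\Lambda(t_{i-1})\ge0$. By (5),
$$t_i^2-s_i\ge4(t_{i-1}^2-s_{i-1})+\delta_i^2.$$
Thus $1\ge\sum_i4^{H-i}\delta_i^2$, so $\delta_i\le2^{i-H}$. Since $\Lambda$ is 2-Lipschitz, the error at step $j$ is at most $\sum_{i\le j}2^{j-i}\delta_i\le j2^{j-H}$. ∎

### 5.2 A game that needs the whole public tree

**Theorem 1.** *Let $|\mathcal A|,|\mathcal B|\ge2$, $m=|\mathcal A||\mathcal B|$ and $\lambda\in(0,1]$. There is a one-sided game with these action sets and this discount factor such that, for all $N\ge4$:*

*(a) $v_N$ has at least $2^{m^{N-3}}$ pieces, and every exact LP formulation has at least $m^{N-3}$ inequalities.*

*(b) Every procedure that computes $v_N$ has cost $\Omega(m^N)$.*

*(c) The same cost is needed to output, for every prior, numbers within $1/4$ of the first-stage action probabilities of some security strategy of player 1.*

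*Proposition 1 attains these size and cost bounds up to constant factors.*

The belief will encode the two ends of a chain. Player 1's mixed action encodes $m-1$ intermediate points, and the realized action pair selects one of the $m$ subchains.

**States and transitions.** Let $\mathcal A=\{1,\dots,\alpha\}$ and $\mathcal B=\{1,\dots,\beta\}$. The *core states* are two absorbing states $\circ$ and $\dagger$, together with the triples
$$(j,i,e),\qquad 0\le j\le m,\quad i\in\{1,2\},\quad e\in\{0,1\}.$$
The four states with first coordinate $j$ form *register* $j$. States with $0<j<m$ are *inner*. Action $a$ *reads* the registers $(a-1)\beta,\dots,a\beta$.

Let $\theta=1/(2m-1)$. Under the pair $(a,b)$, put $g=(a-1)\beta+b$. The state $(j,i,e)$ moves as follows.

1. If $\beta$ divides $j$ and $a$ does not read register $j$, it moves to $\dagger$.
2. If $j=g-1$, it moves to $(0,i,e')$ with probability $\theta$, and otherwise to a uniformly chosen inner state. Here $e'=1-e$ if $a>1$ and $b=1$, and $e'=e$ otherwise.
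3. If $j=g$, it moves to $(m,i,e)$ with probability $\theta$, and otherwise to $\circ$.
4. In all other cases it moves to $\circ$.

For $x\in[0,1]^2$, let $[x]\in\mathbb R_+^4$ have mass $x_i$ at $(i,1)$ and mass $1-x_i$ at $(i,0)$. For $u=(u^-,u^+)\in\mathbb R_+^4\times\mathbb R_+^4$, let $J(u)$ put $u^-$ on register $0$, $u^+$ on register $m$, and mass $\|u^-\|_1/2$ on each inner state.

Given a splitting $(p_a)$, let $u^g$ consist of the masses of $p_a$ on registers $g-1$ and $g$, after the flip in rule 2. Since $1-\theta=2(m-1)\theta$,
$$P_{a,b}^Tp_a=\theta J(u^g)+\text{mass on }\{\circ,\dagger\}.\tag{6}$$

**The final test.** Let $V_0$ be the minimum of the following eight linear forms in a core mass vector $p$.

- One form is $-p(\dagger)$.
- Four forms are the cyclic differences of the four sums $p(j,i,0)+p(j,i,1)$, with $j\in\{0,m\}$ and $i\in\{1,2\}$.
- Three forms are the slacks in (5). In them, $t,s,t',s'$ are replaced by $p(0,1,1)$, $p(0,2,1)$, $p(m,1,1)$, $p(m,2,1)$, and the constant 1 is replaced by $p(0,1,0)+p(0,1,1)$.

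Define
$$V_{n+1}(p)=\max_{p_a\ge0,\ \sum_ap_a=p}\ \min_b\sum_aV_n(P_{a,b}^Tp_a).\tag{7}$$
By induction, $V_n$ is homogeneous, does not depend on $p(\circ)$, and satisfies $V_n(p)\le-p(\dagger)\le0$.

**Lemma 4.** *$V_n(J(u))=0$ if and only if $u=M([x],[x'])$ for some $M\ge0$ and $(x,x')\in R^{m^n}$.*

*Proof.* For $n=0$ this follows from the choice of the forms. Assume it for $n$. By (6) and (7), $V_{n+1}(J(u))=0$ exactly when some splitting sends no mass to $\dagger$ and gives every $u^g$ the stated form.

Suppose such a splitting exists, and let $M=\|u^-\|_1/2$. By rule 1, all of register 0 plays action 1. The left half of $u^1$ is therefore $u^-$, and the scale of $u^1$ is $M$.

Now suppose the right half of $u^g$ is $M[x^g]$, where $g<m$. We claim that the left half of $u^{g+1}$ is also $M[x^g]$.

- If $\beta\nmid g$, the two halves are the same masses.
- If $g=a\beta$, rule 1 forces the rest of register $g$ to play $a+1$. That rest is $M\mathbf 1-M[x^g]$, which the flip turns into $M[x^g]$.

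Finally, the right half of $u^m$ is $u^+$ by rule 1. If $M=0$, then $u=0$. Otherwise we obtain points $x^0,\dots,x^m$ with $u=M([x^0],[x^m])$ and all consecutive pairs in $R^{m^n}$.

Conversely, suppose such points are given. Let registers $0$ and $m$ play actions $1$ and $\alpha$. From each register $0<g<m$, let mass $M[x^g]$ play $a=\lceil g/\beta\rceil$. Let the rest play $a+1$ if $\beta\mid g$, and any action other than $a$ otherwise. No mass reaches $\dagger$, and $u^g=M([x^{g-1}],[x^g])$ for every $g$. ∎

*Proof of Theorem 1.* We first turn the final test into stage payoffs. A full state records the current core state, the previous three core states, and the parities of player 2's previous three actions. The parities select one of the eight forms. Let $W(k)$ be the coefficient of that form at the oldest recorded core state. Put
$$G_k(a,b)=\lambda\sum_{k'}P_{a,b}(k,k')W(k')-W(k).$$
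The expected total payoff telescopes to $\lambda^NEW(k_{N+1})-EW(k_1)$.

By (1), the value of the game with payoff $W(k_{n+1})$ obeys recursion (7). For $n=3$, player 1's actions do not affect this payoff, and player 2 selects a form. That value is therefore $V_0$ of the core marginal. Core transitions depend only on the core state and the actions, and every splitting of the core marginal lifts to the full states. So for $n=N$ the value is $V_{N-3}$ of the core marginal.

Start with all recorded past states equal to $\circ$ and with fixed parities, so that $W(k_1)=0$. Use the core priors
$$p(t,s)=\frac1{4m}J\big([(t,s)],[(1,0)]\big),\qquad (t,s)\in[0,1]^2,$$
and put $H=m^{N-3}$. Lemmas 3 and 4 give
$$v_N(p(t,s))\le0,\quad\text{with equality if and only if } s\ge\phi_H(t).\tag{8}$$

(a) The polygon in (8) has $2^H-1$ edges that meet the interior of the square. Each needs its own linear piece, and one more piece vanishes on the whole polygon. Apply Lemma 1.

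(b) Let $\delta=2^{-H-1}$ and $t\in[\delta,1-\delta]$. By (8), $v_N(p(t,t^2-\delta^2))=0$ exactly at the $2^H$ odd multiples of $\delta$. Apply Lemma 2.

(c) At $p(t,t^2)$ the value is zero, so the first stage of a security strategy is a splitting as in the proof of Lemma 4. The probability that state $(1,1,1)$ plays action 1 is the first coordinate of $x^1$. This point has position $j=H/m$ in an $R$-chain of length $H$ that starts at $(t,t^2)$. Since $m\ge4$, Lemma 3(b) puts the probability within $j2^{-3j}\le1/8$ of $\Lambda^j(t)$.

The output for this probability thus exceeds $1/2$ when $\Lambda^j(t)=1$ and is below $1/2$ when $\Lambda^j(t)=0$. These cases alternate along the multiples of $2^{-j}$. The set of $t$ where some run outputs more than $1/2$ has at least $2^{j-1}$ components. Apply Lemma 2, with $j=m^{N-4}$. ∎

### 5.3 Repeated games with two types

The preceding game uses many states and controlled transitions. Exponential growth needs neither.

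**Theorem 2.** *For every integer $m\ge2$ and every $\lambda\in(0,1]$, there is a repeated game with two types and $|\mathcal A|=5m-1$ such that, for all $N\ge1$:*

*(a) $v_N$ has at least $2^{m^N}$ pieces. Every exact LP formulation has at least $m^N$ inequalities, and every procedure computing $v_N$ costs at least $m^N/4-4$.*

*(b) If $\lambda$ is rational, so are the payoffs. There is then a prior with $O(N)$ bits such that, for every minimizer $\mu$ in (2), the number $\mu_1-\mu_2$ is rational with denominator at least $2^{m^N}/3$.*

With two types, the dual value is determined by the convex 1-Lipschitz function
$$\psi_n(x)=w_n(x,-x).$$
We will store five functions on separate parts of its graph. Put $\rho=\lambda/2400$ and $\gamma=10^{-6}$. For $0\le j\le4$ and $n\ge0$, let $f_n^j:[-1,1]\to[-1,1]$ be convex, piecewise linear and 2-Lipschitz, with $f_n^0=0$.

A *program for $j$* has variables $y$ in a box, one of which is $x\in[-1,1]$. It has an affine objective $o(y)\in[-1,1]$ and constraints
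$$f^{j(a)}(u_a(y))\le d_a(y),$$
where $u_a$ and $d_a$ are affine with values in $[-1,1]$ and $[-2,2]$. These data do not depend on $n$. The program is *stable* if the following hold for every $n$ when $f=f_n$.

- **(S1)** For each $x$, some feasible $y$ with this $x$ has $o(y)=f_{n+1}^j(x)$.
- **(S2)** If $y$ violates no constraint by more than $e\ge0$, then $o(y)\ge f_{n+1}^j(x)-\rho e$.

**Lemma 5.** *Suppose each $j$ has a stable program with at most $r$ constraints. Then there is a repeated game with two types and $|\mathcal A|=r+3$ such that*
$$\psi_n(x/40)=\tfrac12+\gamma\big(f_n^2(x)-4\rho^n\big)\qquad(|x|\le1,\ n\ge1).\tag{9}$$
*Its payoffs are rational if $\lambda$, the programs and the functions $f_0^j$ are rational.*

The proof is in the Appendix.

*Proof of Theorem 2.* For $c\in\{0,1\}$ and $\varepsilon\in\{1/2,1/4,\dots\}$, define the convex piecewise linear function
$$\Phi_{\varepsilon,c}(x)=x^2-\operatorname{dist}\big(x,\varepsilon(2\mathbb Z+c)\big)^2.$$
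For two such numbers $\varepsilon,\varepsilon'$, we claim that
$$\Phi_{\varepsilon\varepsilon',c}(x)=\min_{0\le t\le1}\max\Big\{\Phi_{\varepsilon,0}(x)+\varepsilon^2\Phi_{\varepsilon',c}(t),\ \ \Phi_{\varepsilon,1}(x)+\varepsilon^2\big(\Phi_{\varepsilon',c}(t)+1-2t\big)\Big\}.\tag{10}$$
Let $\tau=\operatorname{dist}(x/\varepsilon,2\mathbb Z)$. The maximum equals
$$x^2-\varepsilon^2\tau^2+\varepsilon^2\big[\Phi_{\varepsilon',c}(t)+2\max(0,\tau-t)\big].$$
The slopes of $\Phi_{\varepsilon',c}$ on $[0,1]$ lie in $[0,2]$, so $t=\tau$ is a minimizer. The set $\varepsilon'(2\mathbb Z+c)$ is symmetric and 2-periodic, so $\tau$ and $x/\varepsilon$ have the same distance from it. This proves (10).

Put $\kappa=\rho/3$. Choose a negative power of two $\varepsilon_0$ with $\varepsilon_0^2\le\kappa$, and let $\varepsilon_{n+1}=\varepsilon_n^m$. Define
$$f_n^1=\kappa^n\Phi_{\varepsilon_n,0},\qquad f_n^2=\kappa^n\Phi_{\varepsilon_n,1},\qquad f_n^3(x)=\varepsilon_n^2x,\qquad f_n^4(x)=\kappa^nx.$$
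We now give stable programs. Variables range over $[-1,1]$ unless stated otherwise.

*Programs 0 and 4.* Program 0 has objective zero and no constraints. Program 4 has objective $\kappa s$ and the constraint $f^4(x)\le s$. Both are stable.

*Program 3.* The objective is $\kappa s_m$. The constraints are $f^3(x)\le\kappa s_1$ and $f^3(s_{i-1})\le s_i$ for $2\le i\le m$. Equality throughout gives (S1). Violations of size $e$ lower $s_1$ by at most $e/\kappa$ and each later $s_i$ by at most $2e$. This gives (S2).

*Program $1+c$, for $c\in\{0,1\}$.* Let $t_1=x$ and $t_2,\dots,t_m\in[0,1]$. The objective is $\kappa s_1$. The constraints are $f^{1+c}(t_m)\le s_m$ and, for $1\le i<m$,
$$f^4(1-2t_{i+1})\le r_i-s_{i+1},\qquad f^3(s_{i+1})\le r_i',\qquad f^3(r_i)\le r_i'',$$
$$f^1(t_i)\le s_i-r_i',\qquad f^2(t_i)\le s_i-r_i''.$$
Write $F_i=\kappa^n\Phi_{\varepsilon_n^{m-i+1},c}$. For (S1), take $t_{i+1}=\operatorname{dist}(t_i/\varepsilon_n,2\mathbb Z)$ and $s_i=F_i(t_i)$, and define $r_i,r_i',r_i''$ by equality in the first row. These numbers lie in the box. The second row holds with equality by the proof of (10).

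For (S2), we show that $s_i\ge F_i(t_i)-3e$. This holds for $i=m$. If it holds for $i+1$, the five constraints and (10) give
$$s_i\ge F_i(t_i)-2e-4\varepsilon_n^2e\ge F_i(t_i)-3e.$$
Since $\kappa F_1=f_{n+1}^{1+c}$ and $3\kappa=\rho$, the program is stable.

Each program has at most $5m-4$ constraints, so Lemma 5 gives a game with $5m-1$ actions for player 1.

(a) For $|t|\le1$, let $p(t)$ be the prior with $p_1-p_2=80\gamma\kappa^Nt$. By (2), $v_N(p(t))$ is the minimum over $x\in\mathbb R$ of the convex function $\psi_N(x/40)-2\gamma\kappa^Ntx$. On $[-1,1]$, by (9), this function equals
$$\tfrac12-4\gamma\rho^N+\gamma\kappa^N\big[\Phi_{\varepsilon_N,1}(x)-2tx\big].\tag{11}$$
Taking $x=t$ gives
$$v_N(p(t))\le\tfrac12-4\gamma\rho^N-\gamma\kappa^Nt^2,$$
and the inequality is strict unless $t$ is an odd multiple of $\varepsilon_N$. At those multiples, $x=t$ is a local and hence global minimizer, so equality holds.

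There are $1/\varepsilon_N\ge2^{m^N}$ points of equality. Each is a kink, because an affine function cannot touch a strictly concave parabola from below at an interior point. Apply Lemmas 1 and 2.

(b) Take $t=1/3$. The slopes of $\Phi_{\varepsilon_N,1}$ are dyadic, so (11) has a unique minimizer $x$, namely the even multiple of $\varepsilon_N$ nearest to $1/3$. Since $0<|x-1/3|\le\varepsilon_N$, its denominator is at least $1/(3\varepsilon_N)$. Every minimizer in (2) satisfies $20(\mu_1-\mu_2)=x$. ∎

## 6 Performance analysis of approximate LPs

For $\lambda<1$, a window of $n$ stages approximates the value within $O(\lambda^n)$. Error $\epsilon$ is therefore attained by an LP of size $\epsilon^{-O(1)}$. We show that a power of $1/\epsilon$ is necessary for formulations in the sense of Definition 1.

**Theorem 3.** *For every $\lambda\in(0,1]$ there are a repeated game with six types and a constant $c>0$ with the following property. For all $N\ge1$ and $\epsilon\ge0$, an LP formulation with $r$ inequalities and error $\epsilon$ satisfies*
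$$r+7\ge c\,(\epsilon+3^{-N})^{-1/4}.$$

Let $I=[0,1]^2$. Let $\mathcal F$ be the compact set of polynomials of degree at most two that are 1-Lipschitz on $I$ and have minimum zero there. The next lemma is proved in the Appendix.

**Lemma 6.** *Let $r\ge1$ and $\epsilon>0$. Suppose nonnegative functions $\varphi_i,\chi_i$ satisfy*
$$\Big|F(y)-\sum_{i=1}^r\varphi_i(F)\chi_i(y)\Big|\le\epsilon\qquad\text{on }\mathcal F\times I.$$
*Then $r\ge c\,\epsilon^{-1/4}$ for an absolute constant $c>0$.*

*Proof of Theorem 3.* **The game.** Let $p_1(y),\dots,p_5(y)$ equal $1/6$ plus $1/60$ times the five nonconstant monomials of degree at most two. Let $p_6=1-\sum_{k\le5}p_k$. These six polynomials form a basis and take values in $[1/12,1/4]$ on $I$. A vector $z\in\mathbb R^6$ *represents* the polynomial $z^Tp(y)$.

For an integer $D$ and a *digit* $a\in\{0,\dots,D-1\}^2$, define a matrix $S_a$ by
$$(S_az)^Tp(y)=z^Tp((a+y)/D).$$
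Then $S_a\mathbf 1=\mathbf 1$ and $S_ae_j=p_j(a/D)\mathbf 1+O(1/D)$. Choose $D\ge3/\lambda$ so large that all entries of every $S_a$ are at most $1/3$.

Player 2 chooses $\zeta\in\{0,1\}^6$. Player 1 chooses a digit $a$ or announces a type $j$. The payoffs are
$$G(a,\zeta)=\mathbf 1+\zeta-3S_a\zeta,\qquad G_k(j,\zeta)=\begin{cases}\zeta_k,&j=k,\\-1,&j\ne k.\end{cases}$$
Put $\theta=1/(3-\lambda)$.

**Player 1's guarantee.** At the belief $p(y)$, write $y=(a+y')/D$ with $y'\in I$. Let mass $p(y')/3\le p(y)$ play $a$, and let the rest announce its true type from then on. The stage payoff is $1/3$ against every $\zeta$. Later truthful announcements pay at least zero. Induction gives
$$v_N(p(y))\ge\theta\big(1-(\lambda/3)^N\big)\ge\theta-3^{-N}.\tag{12}$$

**Player 2's guarantee.** Choose $\kappa>0$ so that, for every $F\in\mathcal F$, the vector $z(F)$ representing $\theta+\kappa F$ lies in $[0,1]^6$. Let $\mathcal Z$ consist of these vectors and the six vectors $\mathbf 1-e_j$.

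Suppose player 2 plays a mixed action with mean $z\in\mathcal Z$. For every action of player 1 there is $z'\in\mathcal Z$ such that the stage payoff vector plus $\lambda z'$ is at most $z$.

- After an announcement $j$, take $z'=\mathbf 1-e_j$.
- After a digit $a$, the requirement is $\lambda z'\le3S_az-\mathbf 1$. If $z=\mathbf 1-e_j$, the right side is at least $\mathbf 1$, so take $z'=z$.
- After a digit $a$ with $z=z(F)$, let $F'$ be $(3/\lambda)F((a+\cdot)/D)$ minus its minimum on $I$. Then $F'\in\mathcal F$. Since $3\theta-1=\lambda\theta$, the vector $z'=z(F')$ meets the requirement.

All vectors in $\mathcal Z$ are nonnegative, so induction gives
$$v_N(p)\le p^Tz(F)\qquad(p\in\Delta(\mathcal K),\ F\in\mathcal F).\tag{13}$$
In particular, $v_N\le\theta$.

**Factorization.** We follow Yannakakis [23]. In the first form of (4), restrict $S$ to $p\in\Delta(\mathcal K)$. Evaluate the valid inequalities $p^Tz(F)+\epsilon-s\ge0$ at the points $(p(y),\tilde v(p(y)))$.

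In the second form, (13) and separation show that $S+\mathbb R_+^6$ contains each point $z(F)+\epsilon\mathbf 1$. Evaluate the valid inequalities $p(y)^Tz-\tilde v(p(y))\ge0$ at these points.

In both cases the polyhedron has at most $r+6$ inequalities, and the resulting slack is
$$\kappa F(y)+\theta+\epsilon-\tilde v(p(y)).$$
By Farkas' lemma, this is a sum of $r+7$ products of a nonnegative function of $F$ and a nonnegative function of $y$. By (12) and (13), it is within $2\epsilon+3^{-N}$ of $\kappa F(y)$. Apply Lemma 6. ∎

## 7 Case study

The jamming example in [18] has two actions per player and is run for 36 stages. For these action sets and this horizon, the game of Theorem 1 needs at least $4^{33}>7\cdot10^{19}$ inequalities in any exact LP formulation.

In Theorem 2 with $m=2$ and $\lambda=1$, the informed player has two types and nine actions. Its actions over 36 stages fit in 115 bits. At the prior in part (b), the exact initial statistic, written as a fraction, needs more than $2^{36}-2$ bits.

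These figures concern the constructed games. They do not assert that the jamming instance itself is hard.

## 8 Conclusion

When both players have at least two actions, the worst-case size of exact LP methods for a fixed stochastic Bayesian game is $\Theta((|\mathcal A||\mathcal B|)^N)$. A sufficient statistic of fixed dimension does not remove this growth, and neither does dividing the computation among several LPs.

The exact bounds use very small features of the value and do not exclude efficient approximation. Theorem 3 limits approximation by a single LP only. The factor 5 in Theorem 2 and the exponent in Theorem 3 are not claimed to be optimal.

## 9 Appendix

### 9.1 Proof of Lemma 5

Add copies of the constraint $f^0(0)\le0$ so that every program has exactly $r+1$ constraints. Put $\delta_n=4\rho^n$. For $0\le j\le4$, define
$$c_j=\frac{j-2}{10},\qquad \ell_j(\xi)=\tfrac12+2c_j\xi-c_j^2,\qquad C_j(x,z)=\Big(c_j+\frac x{40},\ \ell_j\Big(c_j+\frac x{40}\Big)+\gamma z\Big).$$
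Each $\ell_j$ has slope at most $2/5$ in absolute value, and $\ell_j(\pm1)\le9/10$. Also
$$\ell_i(\xi)-\ell_j(\xi)\ge1/200\qquad\text{if } i\ne j\text{ and }|\xi-c_i|\le1/40.\tag{14}$$

**The game.** Consider tuples of points $Z_a=(\xi_a,\eta_a)$, $0\le a\le r+1$. For program $j$, let $\Omega_j$ be the set of tuples
$$Z_0=C_j\big(x,\,o(y)+\rho\sigma\big),\qquad Z_a=C_{j(a)}\big(u_a(y),\,d_a(y)+\sigma\big)\quad(a\ge1),$$
where $y$ is in the box, $\sigma\in[-4,0]$, and
$$d_a(y)+\sigma\ge f_0^{j(a)}(u_a(y))-4\qquad\text{for all }a\ge1.\tag{15}$$
This set is a polytope. Let $\Omega$ be the convex hull of the five sets $\Omega_j$ and two special tuples, in which $Z_0=(\pm1,1)$ and $Z_a=(1,1)$ for $a\ge1$. Every point in every tuple of $\Omega$ satisfies $|\xi|\le\eta\le1$.

Player 2's actions are the vertices of $\Omega$. Player 1's actions are $1,\dots,r+1$ and two further actions $\pm$, for which we set $Z_\pm=(\pm1,1)$. The payoff vector of action $a$ is
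$$(\eta_0-\lambda\eta_a)(1,1)+(\lambda\xi_a-\xi_0)(1,-1).$$
These data are rational under the stated assumption. By (3), $\psi_0(\xi)=|\xi|$ and
$$\psi_{n+1}(\xi)=\min_{Z\in\Omega}(\eta_0+E),\qquad E=\lambda\max_{a\in\mathcal A}\Big[\psi_n\Big(\xi_a+\frac{\xi-\xi_0}\lambda\Big)-\eta_a\Big].$$

First, $\psi_n\ge|\cdot|$ and $\psi_n(\pm1)=1$ for all $n$. Indeed, if this holds for $n$, the actions $\pm$ give
$$E\ge|\xi-\xi_0|.\tag{16}$$
Hence $\psi_{n+1}(\xi)\ge|\xi|$, and the special tuples give equality at $\pm1$.

We prove by induction that, for $n\ge1$, every point
$$C_j\big(x,f_n^j(x)-\delta_n\big),\qquad |x|\le1,\tag{17}$$
lies on the graph of $\psi_n$. The case $j=2$ is (9).

Let $n\ge0$, and assume (17) if $n\ge1$. Fix $j$ and $x$, and put
$$\xi=c_j+x/40,\qquad T=\gamma\big(f_{n+1}^j(x)-\delta_{n+1}\big).$$
We must show that $\psi_{n+1}(\xi)=\ell_j(\xi)+T$.

**Upper bound.** Take $y$ from (S1) and $\sigma=-\delta_n$. Condition (15) holds by feasibility if $n=0$. It holds for $n\ge1$ because $f_n-\delta_n\ge f_0-4$ in every component.

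Each $Z_a$ with $a\in\mathcal A$ lies on or above the graph of $\psi_n$. This follows from (17) if $n\ge1$, and from $\eta_a\ge|\xi_a|$ if $n=0$. Since $\xi_0=\xi$, we get $E=0$ and $\eta_0=\ell_j(\xi)+T$.

**Lower bound.** Write any $Z\in\Omega$ as $(1-\pi)Z'+\pi Z''$, where $\pi\in[0,1]$, $Z'\in\Omega_j$, and $Z''$ is in the convex hull of the other generators. Let $y'$, $x'$ and $\sigma$ be the parameters of $Z'$.

Corresponding points of $Z$ and $Z'$ differ by at most $2\pi$ horizontally and $\pi$ vertically. Since $\psi_n$ is 1-Lipschitz, (16) gives
$$\psi_n(\xi_a')-\eta_a'\le B:=2E/\lambda+3\pi,\qquad |x-x'|\le40(E+2\pi).$$
It follows that, for every constraint $a$,
$$f_n^{j(a)}(u_a(y'))\le d_a(y')+e,\qquad e=\sigma+\delta_n+B/\gamma.$$
For $n\ge1$ this uses (17), and for $n=0$ it follows from (15). The constraint $f^0(0)\le0$ shows that $e\ge0$.

By (S2) and the Lipschitz bound on $f_{n+1}^j$,
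$$\eta_0'-\ell_j(\xi_0')=\gamma\big(o(y')+\rho\sigma\big)\ge T-\Delta,$$
where
$$\Delta=\rho B+80\gamma(E+2\pi)\le\tfrac35E+\tfrac{\pi}{400}.$$
By (14), the bound $\ell_j(\pm1)\le9/10$ and the inequality $T\le\gamma$,
$$\eta_0''-\ell_j(\xi_0'')\ge\tfrac1{200}-2\gamma\ge T+\tfrac1{400}.$$
Finally, $\ell_j(\xi_0)\ge\ell_j(\xi)-\frac25E$ by (16). Together these estimates give
$$\eta_0+E\ge\ell_j(\xi)+T+\tfrac35E+\tfrac\pi{400}-\Delta\ge\ell_j(\xi)+T.\qquad∎$$

### 9.2 Proof of Lemma 6

The proof is a rectangle bound in the style of [5]. Smoothing by Radon transforms is used for related purposes in [7, 13].

Center the square $I$ at the origin. For a unit vector $\omega$ and $|s|\le1/8$, the polynomial $\frac12(\omega\cdot y-s)^2$ belongs to $\mathcal F$. Rescale the factors, and round their arguments to sufficiently fine finite nets. We obtain nonnegative simple Borel functions with
$$\Big|(\omega\cdot y-s)^2-\sum_{i=1}^r\varphi_i(\omega,s)\chi_i(y)\Big|\le3\epsilon.\tag{18}$$

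For $\chi$ supported on $I$, let $\mathcal R\chi(\omega,s)$ be its integral along the line $\omega\cdot y=s$. For $0\le h\le1/8$, put
$$B_h(\varphi,\chi)=\int_{S^1}\int_{-1/8}^{1/8}\varphi(\omega,s)\,\mathcal R\chi(\omega,s+h)\,ds\,d\omega.$$
The chords involved have lengths between two positive constants. Integrating (18) therefore gives absolute constants $c_1,c_2>0$ with
$$\sum_iB_h(\varphi_i,\chi_i)\ge c_1(h^2-3\epsilon),\qquad \sum_iB_0(\varphi_i,\chi_i)\le c_2\epsilon,\tag{19}$$
where we assume from now on that $h^2\ge3\epsilon$.

The Fourier transform of $\mathcal R\chi(\omega,\cdot)$ at frequency $\nu$ is $\hat\chi(\nu\omega)$. Also $|e^{ih\nu}-1|^2\le2h|\nu|$. Plancherel's theorem, polar coordinates and the Cauchy–Schwarz inequality give
$$|B_h(\varphi,\chi)-B_0(\varphi,\chi)|\le C\sqrt h\,\|\varphi\|_2\|\chi\|_2.\tag{20}$$

Fix $i$. For integers $j,k$, let $\varphi^j$ and $\chi^k$ be the parts of $\varphi_i$ and $\chi_i$ with values in $[2^j,2^{j+1})$ and $[2^k,2^{k+1})$. Let $\alpha_j^2$ and $\beta_k^2$ be the measures of their supports.

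If $2^{j+k}>2h^2$, then (18) and nonnegativity force $B_h(\varphi^j,\chi^k)=0$. For the other pairs, use (20). For each fixed value of $j+k$, the sum of $\alpha_j\beta_k$ is bounded by an absolute constant, by Cauchy–Schwarz. Therefore
$$B_h(\varphi_i,\chi_i)\le B_0(\varphi_i,\chi_i)+4C\sqrt h\sum_{2^{j+k}\le2h^2}2^{j+k}\alpha_j\beta_k\le B_0(\varphi_i,\chi_i)+C'h^{5/2}.$$

Take $h^2=C''\epsilon$ with $C''$ large, sum over $i$, and use (19). This gives $c_1h^2/2\le C'rh^{5/2}$, so $r\ge c\,\epsilon^{-1/4}$. If this choice makes $h>1/8$, the conclusion follows from $r\ge1$ after decreasing $c$. ∎
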